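\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newenvironment{thmN}[1]{\begin{trivlist}\item[\hskip\labelsep{\bfseries Theorem #1.}]\itshape}{\end{trivlist}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eigM}{\sigma^2_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On Statistical Restricted Isometries: Two-Sided Average-Case Bounds without Logarithmic Factors}
\author{Claude}
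\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
``Average-case'' compressed sensing analyses need the singular values of a typical size-$k$ column submatrix. For general matrices, the available upper and lower bounds differ by logarithmic factors. This paper obtains bounds that match up to absolute constants.

The main result is a two-sided matrix Chernoff inequality. For independent positive semidefinite $m\times m$ matrices with finite means, the expected norm of the sum is of the order of the norm of its mean, plus the expected largest norm of a \emph{sub-sum of about $\log m$ terms}.

Two consequences are derived. For every deterministic matrix with unit-norm columns, the mean-square isometry constant of the size-$k$ submatrices is determined by the norm of the off-diagonal Gram matrix, and by subsets of at most $\lceil\log k\rceil^2$ columns. For $k$ IID unit-norm columns with any distribution, and any $u\le 1/k$, the level that the largest squared singular value exceeds with probability $u$ is of order $1+t$, where $t$ is the largest such level for a \emph{single fixed direction}.

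Neither incoherence nor independence of the entries within a column is assumed.
\end{abstract}

\section{Introduction}

Recovery guarantees in compressed sensing (CS) ask that size-$k$ column submatrices of the sampling matrix be well conditioned. ``Worst-case'' guarantees ask this of all submatrices. ``Average-case'' guarantees, based on the \emph{statistical restricted isometry property} (StRIP), ask it only of most of them~\cite{CHJ,CP,BMW}. Lim \& Stojanovic~\cite{LS} observed that the fraction of bad submatrices is a U-statistic. For independent and identically distributed (IID) columns, it concentrates around a probability that involves only $k$ columns. They bounded this probability for matrices with independent Gaussian or bounded entries. They also stressed that in many applications the sampling process cannot be chosen. This raises a basic question: how well conditioned is a typical submatrix when the column distribution, or the matrix itself, is \emph{arbitrary}?

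The general answers descend from Rudelson's inequality~\cite{Rud}, see~\cite{RV,Tr08,CD,Tr16}, and they are accurate up to logarithmic factors. These factors cannot simply be deleted. Take $k=m$ columns in $\Real^m$, drawn uniformly from either the unit sphere or the standard basis. Column norms and covariances agree in the two cases. Yet the largest squared singular value is of order $1$ in the first, and of order $\log m/\log\log m$ in the second.

Much work has gone into conditions under which the logarithm disappears. These include log-concavity~\cite{ALPT} and moment assumptions~\cite{Ver,SV,Tik} on the columns. They also include intrinsic freeness~\cite{BBvH,BrvH}, which applies when the summands are small and far from commuting. For \emph{independent entries}, sharp formulas are known that also say when a logarithm is present~\cite{BvH,LvHY,Lat}. For coherent dictionaries, recent work changes the sampling so as to avoid coherent subsets~\cite{Sch}. To our knowledge, no matching upper and lower bounds were available for arbitrary matrices, or for arbitrary column distributions.

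We show that any excess of the norm over the norm of the mean is already visible, up to a constant, on \emph{logarithmically many columns}. In the language of~\cite{LS}, a kernel of size $k$ may be traded for kernels of size about $\log k$. Reductions to sub-sums are familiar from~\cite{ALPT,Ver,Tik}, but there the sub-sums have as many terms as the dimension.

\textbf{Contributions}:
Theorem~\ref{thm:main} determines the expected norm of any sum of independent positive semidefinite (PSD) matrices with finite means, up to an absolute constant. It also bounds the deviation of the sum from its mean. Theorem~\ref{thm:det} treats an arbitrary deterministic matrix. It determines the average of the largest squared singular value over size-$k$ submatrices and, for unit-norm columns, that of the squared isometry constant. Theorem~\ref{thm:iid} treats IID columns of bounded norm. It shows that a tail bound of $1/k$ in each fixed direction controls all directions at once, where a net argument would need tails exponentially small in $m$. For unit-norm columns the resulting formula is two-sided.

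\textbf{Note}:
Constants are not optimized. The two-sided statements concern the largest singular value and the isometry constant. The smallest singular value is controlled through the latter, and is not characterized separately. The logarithm in the $\ell_1$-recovery rate of~\cite{LS} comes from a projection condition, and it remains (Remark~\ref{rem:l1}).

\textbf{Organization}:
Section~\ref{sect:pre} recalls the setting and the known general bounds. Section~\ref{sect:main} presents the main theorem, whose proof is in the Appendix. Section~\ref{sect:strip} applies it to deterministic matrices and to IID columns. Section~\ref{sect:conc} concludes.

\textbf{Notation}:
The Euclidean and spectral norms are both written $\|\cdot\|$. For matrices, $\ip{A}{B}=\Tr A^TB$ and $\|A\|_F^2=\ip{A}{A}$. The columns of $\Phi$ indexed by $\cS$ form $\Phi_\cS$. For square $H$, the matrix $H_{\cS,\cT}$ is $H$ with all entries outside $\cS\times\cT$ set to zero. The letter $c$ denotes positive absolute constants, which may differ between occurrences. We write $a\lesssim b$ for $a\le cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Logarithms are natural and $x_+=\max(x,0)$. Functions of symmetric matrices act on eigenvalues.

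\section{Preliminaries}\label{sect:pre}

\subsection{Random submatrices \& U-statistics}

Let $\Phi$ be an $m\times n$ matrix, and let $\cS$ be a uniformly random size-$k$ subset of its column indices. An expectation over $\cS$ is an average over all $\binom nk$ subsets, \textit{i.e.}, a U-statistic~\cite{Hoef}. One kernel of interest is $\eigM(\Phi_\cS)=\|\Phi_\cS\|^2$. If the columns have unit norm, put $H=\Phi^T\Phi-I$, which has zero diagonal. The other kernel is the \textbf{isometry constant}
\[
\delta(\cS)=\|H_{\cS,\cS}\|=\|\Phi_\cS^T\Phi_\cS-I\|.
\]
StRIP asks that $\delta(\cS)$ be small for most $\cS$. It implies the invertibility condition of~\cite{LS}, because $\sigma^2_{\min}(\Phi_\cS)\ge1-\delta(\cS)$.

Suppose that the columns of $\Phi$ are IID, and let $A$ consist of $k$ such columns. The fraction of subsets with $\eigM(\Phi_\cS)>a$ then has mean $\Pr\{\eigM(A)>a\}$, and similarly for $\delta$. By~\cite[Theorem 1]{LS} the fraction approaches this mean as $n$ grows. For IID columns we therefore study $A$.

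\subsection{Known general bounds}

The following two results are the benchmarks for this paper. They are not used in the proofs.

\begin{thmN}{A, \textit{cf.}~\cite{Rud,Tr16}}
Let $M$ be a sum of independent PSD $m\times m$ matrices $X_i$ with finite means. Then
\[
\|\E M\|+\E\max_i\|X_i\|\ \lesssim\ \E\|M\|\ \lesssim\ \|\E M\|+\log(em)\cdot\E\max_i\|X_i\|.
\]
\end{thmN}

\begin{thmN}{B, \textit{cf.}~\cite{Tr08}}
Let $H$ be a symmetric $n\times n$ matrix with zero diagonal. Let $\cS$ contain each index independently with probability $p$. Put $q=2\log(en)$ and $\E_qZ=(\E Z^q)^{1/q}$. Then
\[
\E_q\|H_{\cS,\cS}\|\lesssim p\|H\|+\sqrt{pq}\cdot\E_q\max_{i\in\cS}\|H_{\{i\}}\|+q\cdot\E_q\max_{i,j\in\cS}|H_{ij}|.
\]
\end{thmN}

In both theorems, a logarithm multiplies the size of one summand, one column or one entry. This treats logarithmically many of them as if they were perfectly aligned. Our results measure their actual alignment. At one point we use the following decoupling theorem.

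\begin{thmN}{C, \textit{cf.}~\cite{dM}}
Let $\xi_1,\dots,\xi_k$ be independent, with independent copies $\xi_i'$. Let $f_{ij}$ be measurable functions with values in a finite-dimensional normed space. Then for all $a\ge0$,
\[
\Pr\Big\{\Big\|\sum_{i\ne j}f_{ij}(\xi_i,\xi_j)\Big\|>ca\Big\}\le c\Pr\Big\{\Big\|\sum_{i\ne j}f_{ij}(\xi_i,\xi_j')\Big\|>a\Big\}.
\]
\end{thmN}

\section{Localization theorem: ``average-case'' behavior}\label{sect:main}

For random PSD $m\times m$ matrices $X_1,\dots,X_n$ and an integer $r$, put
\begin{equation}\label{eqn:def}
M=\sum_{i=1}^nX_i,\qquad \mu=\|\E M\|,\qquad L_r=\max_{|\cC|\le r}\Big\|\sum_{i\in\cC}X_i\Big\|,\qquad d=\min\Big(m,\sum_{i=1}^n\E\rank X_i\Big).
\end{equation}
We call $L_r$ the \textbf{local norm}. It is a random variable, since the maximum is taken over the sampled matrices only. For a sum of $k$ rank-one matrices we have $d\le k$.

\begin{thm}\label{thm:main}
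Let $X_1,\dots,X_n$ be independent PSD matrices with finite means, and let $r\ge2$.
\begin{itemize}
\item[i)] For every $\Lambda\ge2\E L_r$,
\[
\Pr\big\{\|M-\E M\|>c(\sqrt{\mu\Lambda}+\Lambda)\ \text{ and }\ L_r\le\Lambda\big\}\le d\,e^{-r}.
\]
\item[ii)] If $r\ge\log d$, then $\E\|M-\E M\|\lesssim\sqrt{\mu\,\E L_r}+\E L_r$, and
\begin{equation}\label{eqn:main}
\E\|M\|\asymp\|\E M\|+\E\max_{|\cC|\le r}\Big\|\sum_{i\in\cC}X_i\Big\|.
\end{equation}
\end{itemize}
\end{thm}

The proof is given in the Appendix, and its id 
ea is as follows. To estimate $\E\Tr M^{2r+1}$ we must compare $\ip{\psi}{M\psi}$ with $\ip{\psi}{(\E M)\psi}$ for $\psi=M^r$. The two differ on average only because $\psi$ depends on the sample. Given two independent samples, we expand $\psi$ into orthogonal components, each depending on the choice of sample at no more than $r$ indices. A component is then tested only against the summands on which it depends, and the local norm appears.

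Theorem A follows from the bounds $\max_i\|X_i\|\le L_r\le r\max_i\|X_i\|$. In the two examples of the Introduction, $L_r$ is of order $1$ and $\log m/\log\log m$, respectively.

\begin{rem}
The size $r\approx\log m$ cannot be lowered by more than a constant factor. Draw $k\approx\epsilon m\log m$ columns uniformly from the standard basis, with $\epsilon$ small and $m\to\infty$. Then $\|M\|$ is the largest number of repetitions of a column, which is of order $\log m/\log(1/\epsilon)$, see~\cite{RS}. For $r\le\epsilon\log m$, the right side of (\ref{eqn:main}) is only $O(\epsilon\log m)$.
\end{rem}

Local norms are easier to estimate than full norms, because small inner products can be ignored. Given vectors of norm at most $1$, their \textbf{collision graph} joins two indices when the inner product exceeds $1/r$ in absolute value. (A similar graph is used in~\cite{Tik}.) Suppose that a set $\cC$ of at most $r$ indices splits into groups $\cC_j$, with no edge between different groups. The part of the Gram matrix outside the diagonal blocks has Frobenius norm at most $1$. Hence, with the vectors as the columns of $A$,
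\begin{equation}\label{eqn:groups}
\|A_\cC\|^2\le1+\max_j\|A_{\cC_j}\|^2.
\end{equation}
As an illustration, we obtain the square-root rate of covariance estimation from $2+\eta$ moments.

\begin{cor}
Let $\xi_1,\dots,\xi_k$ be IID in $\Real^m$, with $\E\xi_1\xi_1^T=I$ and $\|\xi_1\|^2\le Km$. Assume $\E|\ip{\xi_1}{v}|^{2+\eta}\le B$ for all unit $v$, where $0<\eta\le2$. If $m\ge m_0(\eta,B)$ and $m\le k\le m^{1+\eta/4}$, then
\[
\E\Big\|\frac1k\sum_i\xi_i\xi_i^T-I\Big\|\lesssim\sqrt{\frac{Km}{\eta k}}+\frac{Km}{\eta k}.
\]
\end{cor}
\begin{proof}
Take $r=\lceil\log m\rceil$ and $A_i=\xi_i/\sqrt{Km}$, noting that $K\ge1$. A column collides with a given vector with probability at most $\pi=B(r^2/m)^{1+\eta/2}$, and $ek\pi\le m^{-\eta/8}$ for large $m$. Counting spanning trees, a connected set of $j$ indices exists with probability at most $\binom kjj^{j-2}\pi^{j-1}\le ek(ek\pi)^{j-1}$. For $j=\lceil24/\eta\rceil+1$ this is at most $em^{-3/2}$. By (\ref{eqn:groups}) and $L_r\le r$, the matrices $A_iA_i^T$ have $\E L_r\lesssim1/\eta$. Apply Theorem~\ref{thm:main} and divide by $\mu=k/(Km)$.
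\end{proof}

For comparison, the bound of~\cite{Tik} covers a wider range of $k$, but under these moments its rate is $(m/k)^{\eta/(2+\eta)}\log^4(k/m)$.

\section{U-statistics \& sharp isometry constants}\label{sect:strip}

\subsection{Arbitrary deterministic matrices}

In this subsection $3\le k\le n$ and $p=k/n$, and $\cS,\cS'$ are independent uniformly random size-$k$ subsets. We first move Theorem~\ref{thm:main} to this sampling model, and record a standard decoupling fact.

\begin{pro}\label{pro:sub}
i) Let $B_1,\dots,B_n$ be fixed PSD matrices of rank at most $\nu$, where $\nu\ge1$. For any integer $s\ge\log(k\nu)$,
\begin{equation}\label{eqn:sub}
\E\Big\|\sum_{i\in\cS}B_i\Big\|\asymp p\Big\|\sum_{i=1}^nB_i\Big\|+\E\max_{\cC\subseteq\cS,\,|\cC|\le s}\Big\|\sum_{i\in\cC}B_i\Big\|.
\end{equation}
ii) Let $H$ have zero diagonal. Let $\tn{\cdot}$ be a matrix norm that does not increase when rows or columns are set to zero. Then $\E\tn{H_{\cS,\cS}}^2\asymp\E\tn{H_{\cS,\cS'}}^2$.
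\end{pro}
\begin{proof}
Let $F(\cS)$ be any of the four quantities being averaged, with $\cS'$ held fixed. It increases with $\cS$. By Jensen's inequality, its value on a set of size $j\ge k$ is at most $c(j/k)^4$ times its average over the size-$k$ subsets of that set. A binomial variable with mean $k$ has median $k$ and fourth moment at most $ck^4$. So $\E F(\cS)$ changes by at most a constant factor if $\cS$ instead contains each index independently with probability $p$. The same applies to $\cS'$, and we use this model for the rest of the proof.

Part i) is now (\ref{eqn:main}) for $X_i=\I{i\in\cS}B_i$, where $d\le k\nu$.

For ii), let $\cT$ be uniform among all subsets of indices. Then $H_{\cS,\cS}=4\E_\cT H_{\cS\cap\cT,\cS\setminus\cT}$. Given $\cT$, the matrix on the right has the law of a submatrix of $H_{\cS,\cS'}$, which proves one direction. Conversely, $H_{\cS,\cS'}$ is a submatrix of $H_{\cR,\cR}$, where $\cR=\cS\cup\cS'$. Keep each element of $\cR$ with probability $1/(2-p)\ge1/2$. The resulting principal submatrix has the law of $H_{\cS,\cS}$, and conditional mean $(2-p)^{-2}H_{\cR,\cR}$. Jensen's inequality gives the other direction.
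\end{proof}

Three applications of (\ref{eqn:sub}) give a two-sided counterpart of Theorem B.

\begin{thm}\label{thm:det}
Let $\Phi$ be any $m\times n$ matrix. Let $3\le k\le n$, $p=k/n$ and $r=\lceil\log k\rceil$, and let $\cS$ be a uniformly random size-$k$ subset. Then
\begin{equation}\label{eqn:smax}
\E\,\eigM(\Phi_\cS)\asymp p\|\Phi\|^2+\E\max_{\cC\subseteq\cS,\,|\cC|\le r}\eigM(\Phi_\cC).
\end{equation}
If the columns have unit norm and $H=\Phi^T\Phi-I$, then
\begin{equation}\label{eqn:strip}
\E\,\delta(\cS)^2\asymp p^2\|H\|^2+p\,\E\max_{\cC\subseteq\cS,\,|\cC|\le r}\|H_\cC\|^2+\E\max_{\cC\subseteq\cS,\,|\cC|\le r^2}\delta(\cC)^2.
\end{equation}
Moreover, (\ref{eqn:strip}) holds for every symmetric $H$ with zero diagonal, with $\delta(\cC)=\|H_{\cC,\cC}\|$.
\end{thm}
\begin{proof}
Equation (\ref{eqn:smax}) is (\ref{eqn:sub}) for the outer products of the columns. Call the three terms on the right of (\ref{eqn:strip}) $T_1,T_2,T_3$. By Proposition~\ref{pro:sub}, $\E\delta(\cS)^2\asymp\E\|H_{\cS,\cS'}\|^2$.

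For the lower bound, clearly $T_3\le\E\delta(\cS)^2$. Jensen's inequality over $\cS$ gives $\E\|H_{\cS,\cS'}\|^2\ge p\,\E\|H_{\cS'}\|^2$. This is at least $T_2$, and by Jensen's inequality over $\cS'$ it is at least $T_1$.

For the upper bound, let $\cC'$ range over the subsets of $\cS'$ of size at most $r$. Apply (\ref{eqn:smax}) to the choice of $\cS'$, with $\cS$ fixed. Since $H$ is symmetric,
\[
\E\|H_{\cS,\cS'}\|^2\lesssim p\,\E\|H_\cS\|^2+\E\max_{\cC'}\|H_{\cS,\cC'}\|^2.
\]
By (\ref{eqn:smax}) again, the first term is $\lesssim T_1+T_2$.

For the second term, fix $\cS'$. Let $B_i$ be block diagonal, with one block $H_{\{i\},\cC'}^TH_{\{i\},\cC'}$ for each $\cC'$. Then $\|\sum_{i\in\cT}B_i\|=\max_{\cC'}\|H_{\cT,\cC'}\|^2$ for every $\cT$. The ranks are at most $(k+1)^r$, so (\ref{eqn:sub}) applies with $s=3r^2$. Splitting $\cC$ into three parts, we get
\[
\E\max_{\cC'}\|H_{\cS,\cC'}\|^2\lesssim T_2+\E\tn{H_{\cS,\cS'}}^2,
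\]
where $\tn{\cdot}$ is the largest norm of a submatrix with at most $r^2$ rows and $r^2$ columns.

By Proposition~\ref{pro:sub} we may replace $\cS'$ by $\cS$ in the last term. Now $\tn{H_{\cS,\cS}}\le\delta(\cT)$ for some $\cT\subseteq\cS$ with $|\cT|\le2r^2$. If $|\cT|>r^2$, the average of $H_{\cC,\cC}$ over the size-$r^2$ subsets of $\cT$ is a multiple of $H_{\cT,\cT}$, with factor at least $1/5$. Thus $\E\tn{H_{\cS,\cS}}^2\le25T_3$.
\end{proof}

In particular, along any sequence of matrices, $\delta(\cS)\to0$ in mean square \emph{if and only if} the three terms in (\ref{eqn:strip}) vanish.

\subsection{IID columns with an arbitrary distribution}

Let $A$ have IID columns $A_1,\dots,A_k$. For a fixed unit vector $v$, the quantity $\|A^Tv\|^2=\sum_i\ip{A_i}{v}^2$ is a sum of IID scalars. We show that these scalar sums and the column norms determine $\eigM(A)$. The first proposition bounds deviations above the mean, and the second bounds the mean.

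\begin{pro}\label{pro:tail}
Let the columns be IID with $\|A_i\|\le1$. Let $\theta>0$ and $q\ge1$, and assume $\E e^{\theta\|A^Tv\|^2}\le e^q$ for all unit $v$. Then
\[
\Pr\big\{\|A\|^2>e^2\,\E\|A\|^2+8+450\,q/\theta\big\}\le e^{-q}.
\]
\end{pro}
\begin{proof}
As in Marton's method~\cite{Mar}, we condition on the bad event $\cE$ and expose the columns in order. Suppose $\Pr\{\cE\}>e^{-q}$, and write $\E_*$ for expectation given $\cE$. Let $P$ be the law of a column. Given $\cE$ and $A_1,\dots,A_{i-1}$, the column $A_i$ has a density $f_i$ with respect to $P$. Put $\ell_i=\log f_i(A_i)$, so that $\E_*\sum_i\ell_i=-\log\Pr\{\cE\}\le q$. Let $\cR=\{i:\ell_i>2\}$. The conditional mean of $\ell_i$ is $\int(f_i\log f_i-f_i+1)\,dP$. The integrand is non-negative, and is at least $\frac12f_i\log f_i$ where $f_i>e^2$. Hence
\begin{equation}\label{eqn:ent}
\E_*\sum_{i\in\cR}\ell_i\le2q,\qquad\E_*|\cR|\le q.
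\end{equation}

\emph{Columns outside $\cR$.} Keep each of them independently with probability $e^{-2}$. Given the past, the law of $A_i$ restricted to the event that it is kept has density $e^{-2}f_i\I{f_i\le e^2}\le1$. Put $A_i^0=A_i$ on this event. Otherwise draw $A_i^0$ from the remaining part of $P$, normalized. Then the $A_i^0$ are IID with law $P$, and they include the kept columns. Jensen's inequality over the choice of kept columns gives
\begin{equation}\label{eqn:typ}
\E_*\Big\|\sum_{i\notin\cR}A_iA_i^T\Big\|\le e^2\,\E\|A\|^2.
\end{equation}

\emph{Columns in $\cR$.} List $\cR$ as $i_1<i_2<\cdots$. For each $j\ge1$, fix a $\frac12$-net of the unit sphere of $\Real^j$ with at most $5^j$ points, and pad its points with zeros. For a net point $x$, let $w_i^x$ be the direction of $\sum_{l:\,i_l<i}x_lA_{i_l}$, or $0$ if this sum vanishes. It depends only on $A_1,\dots,A_{i-1}$. Given these columns and $\cE$, the mean of $\exp[\I{i\in\cR}(\theta\ip{A_i}{w_i^x}^2-\ell_i)]$ is
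\[
1+\int_{f_i>e^2}\big(e^{\theta\ip{a}{w_i^x}^2}-f_i(a)\big)\,dP(a)\le\int e^{\theta\ip{a}{w_i^x}^2}dP(a)\le e^{q/k}.
\]
Thus $\E_*\exp\sum_{i\in\cR}(\theta\ip{A_i}{w_i^x}^2-\ell_i)\le e^q$ for each $x$.

Let $\Gamma$ be the maximum of $\sum_{i\in\cR}\ip{A_i}{w_i^x}^2$ over the net in dimension $|\cR|$, with $\Gamma=0$ if $\cR$ is empty. Summing over all net points, with weight $10^{-j}$ in dimension $j$, gives
\[
\E_*\exp\Big(\theta\Gamma-\sum_{i\in\cR}\ell_i-|\cR|\log10\Big)\le1+e^q\le e^{2q}.
\]
By Jensen's inequality and (\ref{eqn:ent}), $\E_*\Gamma\le7q/\theta$.

Put $\sigma=\|A_\cR\|$. Every partial sum of $A_\cR x$ has norm at most $\sigma$. Expanding the square and using the Cauchy--Schwarz inequality, we get $\|A_\cR x\|^2\le1+2\sigma\sqrt\Gamma$ on the net. So $\sigma^2\le4+8\sigma\sqrt\Gamma$, whence $\sigma^2\le8+64\Gamma$. Together with (\ref{eqn:typ}), this yields $\E_*\|A\|^2\le e^2\E\|A\|^2+8+448q/\theta$, which contradicts the definition of $\cE$.
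\end{proof}

\begin{pro}\label{pro:mean}
Let $k\ge3$ columns be IID with $\|A_i\|\le1$. Put $q=\log k$, and assume $\E e^{q\|A^Tv\|^2}\le e^q$ for all unit $v$. Then $\E\|A\|^2\lesssim1$.
\end{pro}

The proof uses Theorem~\ref{thm:main} at two scales, and is postponed to the end of this subsection. For a random variable $Z$, let $Q_u(Z)$ be the smallest $a$ with $\Pr\{Z>a\}\le u$.

\begin{thm}\label{thm:iid}
Let $A$ have $k\ge3$ IID columns in $\Real^m$. Let $0<u\le1/k$, and put
\[
t=\sup_{\|v\|=1}Q_u\Big(\sum_{i=1}^k\ip{A_i}{v}^2\Big).
\]
\begin{itemize}
\item[i)] If $\|A_i\|^2\le b$, then $Q_u(\eigM(A))\lesssim b+t$. For unit-norm columns,
\begin{equation}\label{eqn:weak}
Q_u\big(\eigM(A)\big)\asymp1+t.
\end{equation}
\item[ii)] For unit-norm columns, $\Pr\{\|A^TA-I\|>c(\sqrt t+t)\}\le cku$.
\end{itemize}
\end{thm}
\begin{proof}
i) Put $q=\log(1/u)$ and $\tau=b+t$, which we may assume positive. Fix a unit $v$. If $\|A^Tv\|^2>j\tau$, the sum can be cut at stopping times into $j$ consecutive blocks, each exceeding $t$. So this event has probability at most $u^j$. As $q\ge\log3$,
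\[
\E e^{q\|A^Tv\|^2/(2\tau)}\le\sum_{j\ge0}e^{q(j+1)/2}u^j=\frac{e^{q/2}}{1-e^{-q/2}}\le e^{3q/2}.
\]
Put $\tilde A=A/\sqrt{3\tau}$. By Jensen's inequality, $\E e^{q'\|\tilde A^Tv\|^2}\le e^{q'}$ for all $0<q'\le q$. Proposition~\ref{pro:mean} gives $\E\|\tilde A\|^2\lesssim1$, and Proposition~\ref{pro:tail} with $\theta=q$ then gives $\Pr\{\|\tilde A\|^2>c\}\le u$. The lower bound in (\ref{eqn:weak}) holds because $\eigM(A)\ge\max(\|A_1\|^2,\|A^Tv\|^2)$.

ii) Let $A'$ be an independent copy of $A$. Deleting the diagonal of a matrix at most doubles its norm. So by Theorem C it suffices to prove the bound for $A^TA'$. By i), $\|A\|^2\le s=c(1+t)$ except with probability $u$. Conditioning on each $A'_j$ shows that $\max_j\|A^TA_j'\|^2\le t$ except with probability $ku$.

Now fix $A$ with $\|A\|^2\le s$. The vectors $B_j=A^TA'_j\,\I{\|A^TA_j'\|^2\le t}$ are IID with $\|B_j\|^2\le t$. For unit $x$, the sum $\sum_j\ip{B_j}{x}^2\le\sum_j\ip{A_j'}{Ax}^2$ exceeds $st$ with probability at most $u$. By i), the matrix with columns $B_j$ has squared norm $\lesssim t+st\lesssim t+t^2$, except with probability $u$.
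\end{proof}

Equation (\ref{eqn:weak}) plays, for IID columns, the role that the bound of~\cite{BvH} plays for independent entries. The analogous bound through single directions is false for general Gaussian matrix series~\cite{BBvH}. For columns uniform on the sphere, $t\lesssim(k+\log(1/u))/m$, and ii) recovers the familiar order $\sqrt{k/m}$ when $\log(1/u)\le k\le m$.

\begin{rem}\label{rem:l1}
The same parameter $t$ controls the small projections condition of~\cite{LS}. Let $\Phi$ have $n$ IID unit-norm columns $\phi_j$, and let $0<t\le c$ for a small enough $c$. Outside probability $cnu$, we have $\delta(\cS)\le\frac12$ and $\|\Phi_\cS^\dagger\phi_j\|^2\le4t$ for all $j\notin\cS$, where $\dagger$ denotes the pseudoinverse. By Fuchs' criterion~\cite{Fuchs} and Hoeffding's inequality over the signs, noiseless $\ell_1$-minimization fails on an expected fraction of at most $cnu+2ne^{-1/(8t)}$ of the sign-subset pairs.
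\end{rem}

\begin{proof}[Proof of Proposition~\ref{pro:mean}]
Since $\|A\|^2\le k$, we may assume that $k$ is large. By Jensen's inequality, $k\,\E\ip{A_1}{v}^2\le1$ for unit $v$. So $\mu\le1$ for $X_i=A_iA_i^T$, and by Theorem~\ref{thm:main} it suffices to show $\E L_r\lesssim1$ for $r=\lceil\log k\rceil$.

Consider the collision graph of the $k$ columns. A \emph{layer} is the set of indices at distance exactly $l$ from some root index, where $l\le l_0=2\log_2r$. Let $Z$ be the largest value of $\|A_\cT\|^2$ over all layers $\cT$.

\emph{Step 1: $L_r\le5+4Z$.} We use ball growing, as in~\cite{Awe}. Choose $\cC$ with $|\cC|\le r$, and a unit $v$, such that the weights $\ip{A_i}{v}^2$ for $i\in\cC$ sum to $L_r$. Discard the indices of weight below $1/r$, losing at most $1$.

Pick a remaining index as a root. Let $\omega_l$ be the remaining weight within distance $l$ of it, with distances measured in the whole graph. Take the first $l$ with $\omega_{l+1}\le2\omega_l$. Since $1/r\le\omega_0$ and $\omega_l\le r$, we have $l\le l_0$. Set aside the remaining indices within distance $l$ as a cluster, discard those at distance $l+1$, and repeat.

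The clusters carry weight at least $(L_r-1)/2$, and no edge joins two clusters. The indices at even distance from their roots split into subsets of layers with no edges between them. The same holds for odd distances. By (\ref{eqn:groups}), $(L_r-1)/2\le2(1+Z)$.

\emph{Step 2: layers are small.} By Markov's inequality given $A_i$, the sum $\sum_{j\ne i}\ip{A_j}{A_i}^2$ exceeds $4$ with probability at most $k^{-3}$. So outside probability $k^{-2}$ all degrees are at most $4r^2$. All balls of radius at most $l_0$ then have at most $D=(4r^2+1)^{l_0}$ indices. Note that $\log D\lesssim\log^2r$.

\emph{Step 3: the norm of one layer.} Fix a root and $1\le l\le l_0$. Condition on the indices and columns of layers $0,\dots,l-1$, and assume that they contain at most $D$ indices. The other columns are then IID, each conditioned not to collide with layers $0,\dots,l-2$. A column collides with a given vector with probability at most $r^2/k$, and $Dr^2/k\le\frac12$ for large $k$. So the conditioning multiplies probabilities by at most $2$.

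For these other indices, put $Y_j=A_j$ if $j$ lies in layer $l$, and $Y_j=0$ otherwise. The $Y_j$ are conditionally IID. The expected number of non-zero ones is at most $d_0=2Dr^2$, we have $\|\sum_j\E Y_jY_j^T\|\le2$, and
\begin{equation}\label{eqn:Y}
\E e^{q\ip{Y_j}{v}^2}\le1+2(e^{q/k}-1)\le\min\big(e^{2q/k},\,1+4q/k\big)\quad\text{for }\|v\|\le1.
\end{equation}
Let $\gamma=\max_{i\ne j}|\ip{Y_i}{Y_j}|$. Summing (\ref{eqn:Y}) over the pairs with $Y_i\ne0$ gives $\E e^{q\gamma^2}\le1+4qd_0$. Hence $\E\gamma^2\lesssim(\log^2r)/r$.

Now use Theorem~\ref{thm:main} at the smaller scale $r'=\lceil\log d_0\rceil\lesssim\log^2r$. The local norm of the $Y_jY_j^T$ at this scale is at most $1+r'\gamma$, whose mean is $1+O(r^{-1/2}\log^3r)\lesssim1$. Therefore $\E\|\sum_jY_jY_j^T\|\lesssim1$. By (\ref{eqn:Y}), Proposition~\ref{pro:tail} applies with $\theta=q$ and with $3q$ in place of $q$. So this layer has squared norm above $c$ with conditional probability at most $k^{-3}$.

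A union bound over roots and radii, together with Step 2, gives $\Pr\{Z>c\}\le(1+l_0)k^{-2}$. Since always $L_r\le r$, Step 1 yields $\E L_r\lesssim1$.
\end{proof}

\section{Conclusion}\label{sect:conc}

For sums of independent PSD matrices, the logarithmic gap in the matrix Chernoff inequality is closed by one quantity, the largest norm of a sub-sum of logarithmically many terms. This determines the mean-square isometry constant of every matrix with unit-norm columns, up to an absolute factor. For IID unit-norm columns and failure fractions $u\le1/k$, it reduces the largest singular value to sums of IID scalars. The U-statistical approach of~\cite{LS} can thus be used without assuming independent entries.

Some questions remain. One is a two-sided estimate of the smallest singular value when the isometry constant exceeds $1$. Another is whether $r^2$ can be replaced by $r$ in (\ref{eqn:strip}). A third is whether failures of $\ell_1$-minimization on random supports can be localized in a similar way.

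\appendices
\section{Proof of Theorem~\ref{thm:main}}

Write $L=L_r$ and $X=(X_1,\dots,X_n)$, and put $g(\Lambda)=\sqrt{\mu\Lambda}+\Lambda$. Until the last step we assume that $d>0$ and
\begin{equation}\label{eqn:bdd}
\|X_i\|\le b\ \text{ for all }i,\qquad\Lambda\ge\max(b,\E L).
\end{equation}
Let $X'$ be an independent copy of $X$, with expectation $\E'$. For a function $\psi$ of $X$, let $\psi^{(i)}$ be its value after $X_i$ is replaced by $X_i'$. Define
\[
\cN\psi=\sum_i\E'(\psi-\psi^{(i)}),\qquad\text{so that}\qquad\E\ip{\psi}{\cN\psi}=\frac12\sum_i\E\|\psi-\psi^{(i)}\|_F^2.
\]
The operator $\cN$ multiplies the order-$j$ term of the Hoeffding decomposition by $j$. This is the usual setting of Efron--Stein inequalities~\cite{BLM,PMT}.

Let $L_{-i}$ be the local norm with $X_i$ set to zero. By testing against a maximizing subset and unit vector, we see that $L$ is self-bounding in the sense of~\cite{BLM}:
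\begin{equation}\label{eqn:self}
0\le L-L_{-i}\le b,\qquad\sum_i(L-L_{-i})\le L.
\end{equation}
The following inequality is the key step.

\begin{pro}\label{pro:key}
Assume (\ref{eqn:bdd}). Let $\psi$ be a bounded $m\times m$ matrix function of $X$ that vanishes when $L>6\Lambda$. Then
\[
|\E\ip{\psi}{(M-\E M)\psi}|\le2\sqrt{\mu W\,\E\|\psi\|_F^2}+W,\qquad\text{where}\quad W=14\Lambda\,\E\|\psi\|_F^2+\frac{9\Lambda}{r}\E\ip{\psi}{\cN\psi}.
\]
\end{pro}
\begin{proof}
Put $\Delta_i=\psi-\psi^{(i)}$ and $W_0=\sum_i\E\ip{\Delta_i}{X_i\Delta_i}$. Exchanging $X_i$ and $X_i'$ gives the second of the identities
\[
\alpha^2:=\E\ip{\psi}{M\psi}=\sum_i\E\|X_i^{1/2}\psi\|_F^2,\qquad
\beta^2:=\E\ip{\psi}{(\E M)\psi}=\sum_i\E\|X_i^{1/2}\psi^{(i)}\|_F^2.
\]
By the triangle inequality $|\alpha-\beta|\le\sqrt{W_0}$, so $|\alpha^2-\beta^2|\le2\beta\sqrt{W_0}+W_0$. Since $\beta^2\le\mu\E\|\psi\|_F^2$, it remains to show $W_0\le W$.

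Put $B_i=X_i+X_i'$, and let $\tilde L$ be the local norm of the $B_i$. By the same exchange, $W_0=\frac12\sum_i\E\ip{\Delta_i}{B_i\Delta_i}$. Let $\epsilon$ be uniform on $\{-1,1\}^n$, and swap $X_i$ with $X_i'$ whenever $\epsilon_i=-1$. This preserves the joint law, and does not change the $B_i$. For fixed $(X,X')$, expand the value of $\psi$ after the swaps as
\[
\Psi(\epsilon)=\sum_\cC\Psi_\cC\prod_{j\in\cC}\epsilon_j .
\]
After the swaps, $\Delta_i$ becomes $2\sum_{\cC\ni i}\Psi_\cC\prod_{j\in\cC}\epsilon_j$. By orthogonality,
\[
W_0=2\,\E\sum_\cC\Big\langle\Psi_\cC,\Big(\sum_{i\in\cC}B_i\Big)\Psi_\cC\Big\rangle
\le2\,\E\Big[\tilde L\sum_\cC\Big(1+\frac{|\cC|}r\Big)\|\Psi_\cC\|_F^2\Big].
\]
Here we cut $\cC$ into at most $1+|\cC|/r$ sets of size at most $r$. Using orthogonality in reverse,
\[
W_0\le2\,\E\big[\tilde L\|\psi\|_F^2\big]+\frac1{2r}\sum_i\E\big[\tilde L\|\Delta_i\|_F^2\big].
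\]
In the first term use $\tilde L\le L(X)+L(X')$. Since $X'$ is independent of $\psi$, we get $\E[\tilde L\|\psi\|_F^2]\le7\Lambda\E\|\psi\|_F^2$. In the second use $\tilde L\le L_{-i}(X)+L_{-i}(X')+2b$. If $\Delta_i\ne0$ then $L_{-i}(X)\le6\Lambda$, while $L_{-i}(X')$ is independent of $\Delta_i$. So $\E[\tilde L\|\Delta_i\|_F^2]\le9\Lambda\E\|\Delta_i\|_F^2$, and $W_0\le W$.
\end{proof}

To use Proposition~\ref{pro:key}, we need a slowly varying substitute for the indicator of $\{L\le\Lambda\}$.

\begin{pro}\label{pro:cut}
Assume (\ref{eqn:bdd}). There is a function $\chi$ of $X$ with values in $[0,1]$, equal to $1$ if $L\le\Lambda$ and to $0$ if $L\ge6\Lambda$, such that $\sum_i\E'|\chi-\chi^{(i)}|\le9$ whenever $\chi>0$.
\end{pro}
\begin{proof}
Draw $\rho$ uniformly from $[0,1]$. Form $\hat X$ by keeping each $X_i$ independently with probability $\rho$, and resampling it otherwise. Put $h=\E[L(\hat X)\mid X]$. On average, half the weight of a maximizing subset is kept. The resampled terms add at most $\E L$. Hence
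\[
L/2\le h\le L+\Lambda.
\]
The map $L\mapsto h$ multiplies the order-$j$ Hoeffding term by $\int_0^1\rho^jd\rho=1/(j+1)$. Therefore $\cN h=L-h$.

Using the same resampling for $h$ and $h^{(i)}$, we have $h-h^{(i)}\le\E[L(\hat X)-L_{-i}(\hat X)\mid X]$. So (\ref{eqn:self}) gives $\sum_i(h-h^{(i)})_+\le h$. Since $|x|=2x_+-x$,
\[
\sum_i\E'|h-h^{(i)}|\le2h-\cN h\le3h.
\]
Now take $\chi=\min(1,(3-h/\Lambda)_+)$, and note that $\chi>0$ implies $h<3\Lambda$.
\end{proof}

\begin{pro}\label{pro:mom}
Assume (\ref{eqn:bdd}), and put $V=(\|M-\E M\|-b)_+$. Then
\[
\E\big[V^{2r}\I{L\le\Lambda}\big]\le2d\,\big(1200\,g(\Lambda)\big)^{2r}.
\]
\end{pro}
\begin{proof}
Fix a sign and put $Y=\pm(M-\E M)-bI$. The expected number of positive eigenvalues of $Y$ is at most $d$. Indeed, the number is at most $\rank M$ for the plus sign, and at most $(\Tr\E M)/b\le\sum_i\E\rank X_i$ for the minus sign. Define
\[
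a(\Lambda)=\Big(\frac1d\,\E\big[\I{L\le\Lambda}\Tr Y_+^{2r}\big]\Big)^{1/(2r)}.
\]
It suffices to show $a(\Lambda)\le1200g(\Lambda)$ for both signs. Take $\chi$ from Proposition~\ref{pro:cut}, and put
\[
Z=\chi Y,\qquad\psi=Z_+^r,\qquad d\lambda^{2r}=\E\|\psi\|_F^2,\qquad a^*=a(6\Lambda).
\]
Then $a(\Lambda)\le\lambda\le a^*$. We claim that
\begin{equation}\label{eqn:rec}
\lambda^2\le200\,g(\Lambda)\,a^*.
\end{equation}
This is clear if $\lambda<\Lambda$, so assume $\lambda\ge\Lambda$.

We first bound $\E\ip{\psi}{\cN\psi}$. Let $f(x)=x_+^r$, and let $e_j$ be orthonormal eigenvectors of $Z$ with eigenvalues $z_j$. For any symmetric $Z'$, convexity of $f$ gives
\[
\ip{e_j}{f(Z')e_j}\ge f(\ip{e_j}{Z'e_j})\ge f(z_j)+f'(z_j)\ip{e_j}{(Z'-Z)e_j}.
\]
Take $Z'=Z^{(i)}$, multiply by $f(z_j)\ge0$, sum over $j$ and $i$, and apply $\E'$. This yields
\[
\ip{\psi}{\cN\psi}\le r\Tr(Z_+^{2r-1}\cN Z).
\]
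Both sides vanish if $\chi=0$. If $\chi>0$, we use $\cN Y=Y+bI$ to write
\[
\cN Z=Z+(\cN\chi)Y+R,\qquad R=\chi bI+\sum_i\E'\big[(\chi-\chi^{(i)})(Y^{(i)}-Y)\big].
\]
Here $|\cN\chi|\le9$, and $\|R\|\le10\Lambda$ because $\|X_i-X_i'\|\le b$. Therefore
\begin{align*}
\frac1r\E\ip{\psi}{\cN\psi}&\le\E\Tr Z_+^{2r}+9\,\E\big[\chi^{2r-1}\Tr Y_+^{2r}\big]+10\Lambda\,\E\Tr Z_+^{2r-1}\\
&\le d\lambda^{2r-1}(\lambda+9a^*+10\Lambda)\le20\,d\lambda^{2r-1}a^*.
\end{align*}
The second line is H\"older's inequality, applied to the expected sum over the positive eigenvalues of $Y$. It also uses that $\chi>0$ implies $L\le6\Lambda$.

Put $s=a^*/\lambda\ge1$. In Proposition~\ref{pro:key} we now have $W\le194\Lambda s\cdot d\lambda^{2r}$. On the other hand, by $\chi\le1$ and H\"older's inequality again,
\[
\pm\E\ip{\psi}{(M-\E M)\psi}\ge\E\ip{\psi}{Y\psi}\ge\E\Tr Z_+^{2r+1}\ge d\lambda^{2r+1}.
\]
Dividing by $d\lambda^{2r}$ gives $\lambda\le2\sqrt{194\mu\Lambda s}+194\Lambda s\le200\,s\,g(\Lambda)$, which is (\ref{eqn:rec}).

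Finally, let $\kappa$ be the supremum of $a(\Lambda)/g(\Lambda)$ over all $\Lambda\ge\max(b,\E L)$. It is finite because $Y$ is bounded. Since $g(6\Lambda)\le6g(\Lambda)$, equation (\ref{eqn:rec}) gives $\kappa^2\le1200\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We now drop (\ref{eqn:bdd}), and may assume $\E L>0$. For $b\ge2\E L$, truncate each $X_i$ to $X_i\I{\|X_i\|\le b}$. This does not increase $\mu$, $d$ or $L$. By Markov's inequality, all the $\|X_j\|$ are at most $b$ with probability at least $\frac12$. By independence,
\begin{equation}\label{eqn:big}
\sum_i\E\big[\|X_i\|\I{\|X_i\|>b}\big]\le2\sum_i\E\big[\|X_i\|\,\I{\|X_i\|>b\ge\max_{j\ne i}\|X_j\|}\big]\le2\E L.
\end{equation}

For i), take $b=\Lambda$. On $\{L\le\Lambda\}$ the truncation leaves $M$ unchanged, and by (\ref{eqn:big}) it moves $\E M$ by at most $\Lambda$. For the truncated matrices, Proposition~\ref{pro:mom} and Markov's inequality give
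\[
\Pr\{V>1200e\,g(\Lambda),\ L\le\Lambda\}\le2de^{-2r}\le de^{-r}.
\]

For ii), take $b=2\E L$. By (\ref{eqn:big}) the truncation changes $\E\|M-\E M\|$ by at most $2b$, so we work with the truncated matrices. The Efron--Stein inequality and (\ref{eqn:self}) bound the variance of their local norm by $b\,\E L$. Thus $\E L^2\le b^2$, and $\Pr\{L>2^jb\}\le4^{-j}$.

Split according to the smallest $j\ge0$ with $L\le2^jb$. Apply H\"older's inequality and Proposition~\ref{pro:mom} with $\Lambda=2^jb$. Since $1-1/(2r)\ge\frac34$ and $r\ge\log d$,
\[
\E V\lesssim(2d)^{1/(2r)}\sum_{j\ge0}g(2^jb)\,4^{-3j/4}\lesssim g(b).
\]
This proves the deviation bound, and hence the upper bound in (\ref{eqn:main}). The lower bound holds because $\E\|M\|\ge\|\E M\|$ and $\|M\|\ge L$.
\end{proof}

\end{document}
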